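# Selection Consistency of Sparse Bayesian Learning without Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian learning (SBL) is used to select the terms of a partial differential equation from strongly correlated candidates, yet its selection guarantees assume an orthogonal dictionary. We remove this assumption for the concave-convex SBL algorithm. For every dictionary of full column rank we bound the error of each coefficient of each iterate, in least-squares standard errors, with no dependence on the condition number. The bound contains the theorem of Yuan et al. (2019) as a special case. With $m$ candidates, a signal of order $\sqrt m$ standard errors always suffices, and we construct dictionaries on which the algorithm needs it. If the working noise variance is raised by a factor slightly above $2\log m$, the exact support is found in finitely many steps without thresholding. We also prove selection consistency for overcomplete dictionaries.

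## 1. Introduction

A partial differential equation (PDE) can be learned from data by evaluating $u_t$ and a list of candidate terms, such as $u,u_x,uu_x,u_{xx}$, at $n$ sample points. This gives a regression problem
$$y=\Phi\theta^\circ+\nu ,\tag{1}$$
in which the support of $\theta^\circ\in\mathbb R^m$ specifies the equation. All columns of $\Phi$ are computed from the same solution, so they are often nearly dependent.

Problem (1) has been treated by sequential thresholding (Brunton et al., 2016; Rudy et al., 2017) and by the lasso (Schaeffer, 2017). Yuan et al. (2019) use SBL (Tipping, 2001), optimized by a concave-convex procedure that coincides with the reweighted $\ell_1$ algorithm of Wipf and Nagarajan (2008, 2010). Their selection theorem (their Section 3.3) assumes $\Phi^T\Phi=I$, $\nu\sim\mathcal N(0,\sigma^2I)$ and $2\sigma\sqrt{\log 2m}\le\xi<\theta_{\min}/2-\sigma$. It states that, with probability at least $1-e^{-\xi^2/4\sigma^2}$, thresholding the limit at $\xi$ recovers the support, and the errors on the support are at most $\xi+\sigma^2/\xi$.

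The closest other result, by Yee and Atchadé (2015), also assumes orthogonal columns, and they pose the non-orthogonal case as an open problem. The recovery results of Wipf and Nagarajan (2010) concern noiseless data. Aravkin et al. (2014) study mean squared error in orthogonal and large-sample settings, and Ament and Gomes (2021) obtain guarantees for stepwise methods related to SBL. Xiao and Slock (2026) describe a typical coordinate for large Gaussian dictionaries, under regularity assumptions on the stationary points. We know of no selection guarantee for the concave-convex algorithm with noise and a general dictionary.

This paper provides such guarantees. Let $s$ be the number of true terms, and let $t$ be the smallest true coefficient measured in least-squares standard errors.

1. For every dictionary of full column rank, and initial prior variances that are not too small, every iterate selects the right terms after thresholding, with probability $1-\varepsilon$, once $t>2(\sqrt m+\sqrt s+\sqrt{2\log(1/\varepsilon)})$. The underlying bound adapts to the dictionary. It needs only $t\gtrsim\sqrt{\log m}$ for orthogonal dictionaries and for some arbitrarily ill-conditioned ones (Theorem 4).
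2. With a working variance slightly above $2\sigma^2\log m$ and a strong enough signal, the iterates have exactly the true support after finitely many steps (Corollary 5). The constant 2 is optimal.
3. For dictionaries of any rank, we prove selection consistency when the noiseless algorithm succeeds (Theorem 6). We also give finite-sample bounds that allow $n\asymp s\log m$ (Theorem 7).
4. The order $\sqrt m$ and the term $2\sqrt s$ in item 1 are both necessary. The guarantee is false for the global minimizer of the SBL cost (Proposition 8 and Theorem 9).

By the last fact, an argument from stationarity alone, as in the orthogonal case, cannot work. We follow the iterates instead, and write each error as an average of least-squares errors over models that contain the truth.

Section 2 describes the algorithm, Section 3 proves the guarantees, and Section 4 gives the examples. Section 5 concludes. The longest proof is in the Appendix.

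### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean, $\Phi_i$ is the $i$th column of $\Phi$, and $\Phi_T$ consists of the columns indexed by $T$. The pseudoinverse $\Phi_T^+$ is padded with zero rows outside $T$. We write $S=\operatorname{supp}\theta^\circ$, $s=|S|\ge1$, $N=S^c$, $\theta_{\min}=\min_{l\in S}|\theta^\circ_l|$ and $\Gamma=\operatorname{diag}(\gamma)$.

## 2. The Bayesian Framework

### 2.1 Model Specification

Throughout, the columns of $\Phi$ are nonzero and those of $\Phi_S$ are independent. Probability statements refer to $\nu\sim\mathcal N(0,\sigma^2I)$. All other statements hold for every $\nu$.

The algorithm uses a working variance $\lambda=\Lambda\sigma^2>0$. The theorem of Yuan et al. has $\Lambda=1$, while their experiments tune a regularization parameter.

Let $\Pi$ project onto the orthogonal complement of the span of $\Phi_S$, and put $\Psi=\Pi\Phi_N$. For $U\subseteq N$, let $P_U$ project onto the span of $\Psi_U$. Define
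$$\alpha=\max_{\emptyset\ne U\subseteq N}\frac{\|P_U\nu\|}{\sqrt{\lambda|U|}},$$
with $\alpha=0$ if $N=\emptyset$. Gaussian concentration gives $\mathbb P(\|P_U\nu\|>\sigma\sqrt{|U|}(1+x))\le e^{-|U|x^2/2}$. These bounds sum to at most $\exp(me^{-x^2/2})-1$. Hence, with probability at least $1-\varepsilon$,
$$\alpha\le\Lambda^{-1/2}\big(1+\sqrt{2\log(2m/\varepsilon)}\big).\tag{2}$$

### 2.2 Sparse Bayesian Learning

For $\gamma\ge0$ put $\Sigma(\gamma)=\lambda I+\Phi\Gamma\Phi^T$ and
$$\mathcal L(\gamma)=\log\det\Sigma+y^T\Sigma^{-1}y,\qquad w_i(\gamma)=(\Phi_i^T\Sigma^{-1}\Phi_i)^{1/2},\qquad q(\gamma)=\Phi^T\Sigma^{-1}y .$$
Starting from $\gamma^{(0)}\ge0$ (by default $\Gamma^{(0)}=I$), the algorithm sets $w^{(k)}=w(\gamma^{(k)})$ and
$$\theta^{(k+1)}\in\arg\min_\theta\Big\{\|y-\Phi\theta\|^2+2\lambda\sum_iw_i^{(k)}|\theta_i|\Big\},\qquad\gamma_i^{(k+1)}=\frac{|\theta_i^{(k+1)}|}{w_i^{(k)}}.\tag{3}$$
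We study the infinite sequence. Bounds that hold for every iterate apply under any stopping rule.

A vector $\theta$ solves the problem in (3) with weights $w$ exactly when $q=\Phi^T(y-\Phi\theta)/\lambda$ satisfies
$$|q_i|\le w_i\ \text{ for all } i,\qquad q_i=w_i\operatorname{sign}\theta_i\ \text{ if }\theta_i\ne0 .\tag{4}$$
Thus $\theta^{(k+1)}=\Gamma^{(k+1)}q$, and solving for the residual gives $q=q(\gamma^{(k+1)})$.

Since $\partial_i\mathcal L=w_i^2-q_i^2$, a point $\gamma$ is *stationary* when $|q_i(\gamma)|\le w_i(\gamma)$ for all $i$, with equality if $\gamma_i>0$. Its *estimate* $\theta=\Gamma q(\gamma)$ then satisfies (4) with $w=w(\gamma)$, and $\gamma_i=|\theta_i|/w_i$.

We use the standard identities
$$w_i^2=\max_a\{2a^T\Phi_i-a^T\Sigma a\}=\min_x\Big\{\lambda^{-1}\|\Phi_i-\Phi x\|^2+\sum_lx_l^2/\gamma_l\Big\},\tag{5}$$
where $x_l=0$ if $\gamma_l=0$. Take for $x$ the $i$th unit vector or $0$, and restrict $a$ to the range of $\Pi$. This gives
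$$w_i^2\le\min\{1/\gamma_i,\ \|\Phi_i\|^2/\lambda\},\qquad w_j^2\ge\Psi_j^T(\lambda I+\Psi\Gamma_N\Psi^T)^{-1}\Psi_j\quad(j\in N).\tag{6}$$

## 3. Theoretical Guarantees

We first prove convergence, then describe the structure of an iterate, and finally derive the selection theorems.

### 3.1 Algorithmic Convergence

The convergence proof of Yuan et al. shows that limit points are stationary. A standard Kurdyka–Łojasiewicz (KL) argument handles the whole sequence.

**Lemma 1.** *The matrices $\Sigma_k=\Sigma(\gamma^{(k)})$ converge, and hence so do $w^{(k)}$ and $q(\gamma^{(k)})$. The sequence $\gamma^{(k)}$ is bounded and its limit points are stationary. If $\Phi$ has full column rank, then $\gamma^{(k)}$ and $\theta^{(k)}$ converge.*

*Proof.* Let $F(\Sigma)=\log\det\Sigma+y^T\Sigma^{-1}y$ on the polyhedron $\mathcal C=\{\Sigma(\gamma):\gamma\ge0\}$, and $F=\infty$ elsewhere. The function $y^T\Sigma^{-1}y+\operatorname{tr}(\Sigma_k^{-1}\Sigma)$ is convex, and its derivative in $\gamma_i$ is $(w_i^{(k)})^2-q_i(\gamma)^2$. By (4), $\Sigma_{k+1}$ minimizes it over $\mathcal C$. Therefore $\Sigma_{k+1}^{-1}-\Sigma_k^{-1}\in\partial F(\Sigma_{k+1})$, and
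$$F(\Sigma_k)-F(\Sigma_{k+1})\ge\log\det\Sigma_k+\operatorname{tr}\big(\Sigma_k^{-1}(\Sigma_{k+1}-\Sigma_k)\big)-\log\det\Sigma_{k+1}\ge0 .$$
So $\det\Sigma_k$ is bounded. As $\Sigma_k\succeq\lambda I$, both $\Sigma_k$ and $\gamma^{(k)}$ are bounded. Strong concavity of $\log\det$ on bounded sets makes the decrease at least $c\|\Sigma_{k+1}-\Sigma_k\|_F^2$. The subgradient above has norm at most $\lambda^{-2}\|\Sigma_{k+1}-\Sigma_k\|_F$.

A bounded sequence with these two properties converges if $F$ is a KL function that is continuous on its closed domain (Attouch et al., 2013, Theorem 2.9). Our $F$ is definable in the real exponential field, so it is KL (Bolte et al., 2007). Stationarity follows by passing to the limit in (4). With full column rank, $\gamma\mapsto\Sigma(\gamma)$ is affine and injective. ∎

### 3.2 Properties of the Iterates

The next identity is known; see Ben-Tal and Teboulle (1990) and Dereziński and Mahoney (2021).

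**Lemma 2.** *Let $X$ be a matrix and let $\Gamma\succeq0$ be diagonal. There is a random set $U$ of independent columns of $X$ such that $\Gamma X^T(\lambda I+X\Gamma X^T)^{-1}=\mathbb E\,X_U^+$.*

*Proof.* After deleting and rescaling columns we may take $\Gamma=I$ and $\lambda=1$. Apply Cramer's rule to the $i$th entry of $(I+X^TX)^{-1}X^Tz$, and expand both determinants multilinearly in their columns. The denominator is $\sum_U\det(X_U^TX_U)$. The numerator is $\sum_{U\ni i}\det(X_U^TX_U')$, where $X_U'$ is $X_U$ with column $i$ replaced by $z$. Such a term vanishes if the columns of $X_U$ are dependent. Otherwise it equals $\det(X_U^TX_U)(X_U^+z)_i$. Take $\mathbb P(U)\propto\det(X_U^TX_U)$. ∎

The following lemma is our main tool. Its vector $u$ resembles the dual certificates used for the weighted lasso (van de Geer et al., 2011), but part (i) holds however many false terms are active.

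**Lemma 3.** *Let $\theta,q$ satisfy (4) with positive weights $w$. Let $u\in\mathbb R^n$ and $0\le\beta<1$ satisfy*
$$\Phi_S^Tu=q_S,\qquad|\Phi_j^Tu|\le\beta w_j\quad(j\in N).$$

*(i) There is a random set $T\supseteq S$ of independent columns such that $\theta-\theta^\circ=\mathbb E\,\Phi_T^+(\nu-\lambda u)$, the expectation being over $T$ only.*

*(ii) Suppose that $\theta$ is the estimate of a stationary point $\gamma$, that $w=w(\gamma)$, and that $\alpha+\sqrt\lambda\|\Pi u\|+\beta<1$. Then $\theta_j=0$ and $|q_j|<w_j$ for all $j\in N$.*

*Proof.* Put $\delta=\theta-\theta^\circ$, $\nu'=\nu-\lambda u$ and $\tilde q=q-\Phi^Tu$. Then $\Phi^T(\nu'-\Phi\delta)=\lambda\tilde q$ and $\tilde q_S=0$. So $\delta_S$ is the least-squares coefficient of $\nu'-\Phi_N\theta_N$ on $\Phi_S$. Eliminating it gives
$$\Psi^T(\nu'-\Psi\theta_N)=\lambda\tilde q_N .\tag{7}$$

(i) If $j\in N$ and $\theta_j\neq0$, then $\tilde q_j$ is nonzero and has the sign of $\theta_j$, because $\beta<1$. Hence $\theta_N=\tilde\Gamma\tilde q_N$ for a diagonal $\tilde\Gamma\succeq0$. By (7) and Lemma 2,
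$$\theta_N=\tilde\Gamma\Psi^T(\lambda I+\Psi\tilde\Gamma\Psi^T)^{-1}\nu'=\mathbb E\,\Psi_U^+\nu' .$$
The $N$-part of $\Phi_{S\cup U}^+\nu'$ is $\Psi_U^+\nu'$. Its $S$-part is obtained from its $N$-part by the affine map that sends $\theta_N$ to $\delta_S$. So we may take $T=S\cup U$.

(ii) Put $X=\Psi\Gamma_N^{1/2}$, $x=\Gamma_N^{1/2}q_N$ and $\alpha'=\alpha+\sqrt\lambda\|\Pi u\|$. Stationarity gives $\|x\|^2=\sum_{j\in N}\gamma_jw_j^2$. Multiplying (7) by $\Gamma_N^{1/2}$ gives
$$x=(\lambda I+X^TX)^{-1}X^T\nu'+\lambda(\lambda I+X^TX)^{-1}\Gamma_N^{1/2}\Phi_N^Tu .$$
The second term has norm at most $\beta\|x\|$.

For the first term, Lemma 2 gives $H:=X(\lambda I+X^TX)^{-1}X^T=\mathbb EP_U$ for a random set $U$ of independent columns of $\Psi$. Also $\|P_U\nu'\|\le\alpha'\sqrt{\lambda|U|}$. The squared norm of the first term is therefore at most
$$\lambda^{-1}\nu'^TH\nu'\le\alpha'^2\,\mathbb E|U|=\alpha'^2\operatorname{tr}H\le\alpha'^2\sum_{j\in N}\gamma_jw_j^2,$$
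where the last step is (6). Thus $\|x\|\le(\alpha'+\beta)\|x\|$, which forces $\gamma_N=0$. Now (7) and (6) give $|q_j|\le\alpha'\|\Psi_j\|/\sqrt\lambda+\beta w_j<w_j$. ∎

If (ii) applies at a limit point of the algorithm, then by Lemma 1 the strict inequalities hold in (4) at all late steps. Hence $\theta_N^{(k)}=0$ for all large $k$.

### 3.3 Selection Consistency and Error Bounds

Let $\Phi$ have full column rank. Put $G=\Phi^T\Phi$ and $\kappa_i^2=(G^{-1})_{ii}$, so that $\sigma\kappa_i$ is the least-squares standard error. Let $K_T$ be $(\Phi_T^T\Phi_T)^{-1}$ padded with zeros. Comparing the projections $\Phi K_T\Phi^T$ and $\Phi G^{-1}\Phi^T$ shows that $0\preceq K_T\preceq G^{-1}$. Define
$$t=\min_{l\in S}\frac{|\theta_l^\circ|}{\sigma\kappa_l},\qquad Z=\max_{T\supseteq S}\max_i\frac{|(\Phi_T^+\nu)_i|}{\sigma\kappa_i},$$
$$R_i=\max_{T\supseteq S}\sum_{l\in S}\frac{|(K_T)_{il}|}{\kappa_i\kappa_l},\qquad R=\max_iR_i,\qquad\mu=\sum_{l\in S}\Big(1-\frac{(K_S)_{ll}}{\kappa_l^2}\Big)^{1/2}.$$
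The variable $Z$ is at most the post-selection statistic of Berk et al. (2013). Row $i$ of $\Phi_T^+$ lies in the range of $\Phi$ and has norm at most $\kappa_i$. So for every dictionary
$$1\le R\le s,\qquad\mu\le s,\qquad Z\le\|\Phi\Phi^+\nu\|/\sigma .\tag{8}$$

**Assumption 1.** $R\lambda\kappa_l^2(w_l^{(0)})^2\le1$ for all $l\in S$.

By (6), this holds if $\gamma_l^{(0)}\ge s\lambda\kappa_l^2$ on $S$, and hence for the default start once $\lambda$ is small. For orthogonal columns it holds for every start.

**Theorem 4.** *Let $\Phi$ have full column rank and let Assumption 1 hold. Put $b=\sqrt{\Lambda R}$ and $D=t-Z-b$, and suppose that $t\ge Z+2b$.*

*(i) For every $k\ge0$ and every $i$,*
$$\frac{|\theta_i^{(k+1)}-\theta_i^\circ|}{\sigma\kappa_i}\le Z+\frac{\Lambda R_i}{D}\Big(\frac Db\Big)^{2^{-k}}\le Z+b .\tag{9}$$
*The limit $\theta^*$ satisfies the bound $Z+\Lambda R_i/D$. For $l\in S$, every $\theta_l^{(k+1)}$ has the correct sign and magnitude at least $D\sigma\kappa_l$.*

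*(ii) If also $\alpha+\sqrt\Lambda\,\mu/D<1$, then $\operatorname{supp}\theta^{(k)}=S$ for all large $k$. The limit is then close to the least-squares estimate on the true support:*
$$|\theta_l^*-(\Phi_S^+y)_l|\le\sigma\sqrt{(K_S)_{ll}}\;\Lambda s/D\qquad(l\in S).$$

*Proof.* (i) Let $\omega_k=\max_{l\in S}\sigma\kappa_lw_l^{(k)}$. Assumption 1 says that $\omega_0\le1/b$. Suppose that $\omega_k\le1/b$.

Let $q$ be as in (4) for $\theta^{(k+1)}$, and let $\bar q$ equal $q$ on $S$ and $0$ on $N$. The vector $u=\Phi G^{-1}\bar q$ satisfies $\Phi^Tu=\bar q$. So Lemma 3 applies with $\beta=0$, and
$$\theta^{(k+1)}-\theta^\circ=\mathbb E\,[\Phi_T^+\nu-\lambda K_T\bar q\,].$$
The left side of (9) is therefore at most $Z+\Lambda R_i\omega_k\le Z+b$. This gives the sign and magnitude claims.

By (6) and (3), $(w_l^{(k+1)})^2\le w_l^{(k)}/|\theta_l^{(k+1)}|$ for $l\in S$. Since $D\ge b$, it follows that $\omega_{k+1}^2\le\omega_k/D\le1/b^2$, which closes the induction. The same inequality gives $D\omega_k\le(D/b)^{2^{-k}}$, proving (9). The limit exists by Lemma 1.

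(ii) At the limit, $|q_l|\le1/(D\sigma\kappa_l)$ for $l\in S$. Define $u$ as before. Since $G^{-1}-K_S\succeq0$,
$$\|\Pi u\|^2=\bar q^T(G^{-1}-K_S)\bar q\le\Big(\sum_{l\in S}|q_l|\sqrt{\kappa_l^2-(K_S)_{ll}}\Big)^2\le\Big(\frac{\mu}{\sigma D}\Big)^2 .$$
Lemma 3(ii) now gives the claim about the support. Finally, $\theta^*-\Phi_S^+y=-\lambda K_S\bar q$ and $|(K_S)_{li}|\le\sqrt{(K_S)_{ll}}\,\kappa_i$. ∎

**Corollary 5.** *Let $\Phi$ have full column rank, let Assumption 1 hold, and put $z=\sqrt m+\sqrt{2\log(1/\varepsilon)}$.*

*(a) Let $\lambda=\sigma^2$ and $t>2(z+\sqrt s)$. With probability at least $1-\varepsilon$,*
$$\{i:|\theta_i^{(k)}|>(z+\sqrt s)\sigma\kappa_i\}=S$$
*for all $k\ge1$ and in the limit.*

*(b) Let $\eta>0$, $\sqrt\Lambda=(1+\eta)(1+\sqrt{2\log(2m/\varepsilon)})$ and $t>z+(2+1/\eta)s\sqrt\Lambda$. With probability at least $1-2\varepsilon$, $\operatorname{supp}\theta^{(k)}=S$ for all large $k$.*

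*Proof.* By (8) and Gaussian concentration, $Z\le z$ with probability at least $1-\varepsilon$. In (a) we then have $Z+b\le z+\sqrt s<D$. In (b) we have $D>(1+1/\eta)s\sqrt\Lambda$, and (2) gives $\alpha\le1/(1+\eta)$. Apply Theorem 4. ∎

The size of $\Lambda$ in (b) is asymptotically optimal. For orthonormal columns, $\theta_N^*=0$ requires $\max_{j\in N}|\Phi_j^T\nu|\le\sqrt\lambda$ by (4) and (6). This needs $\Lambda\ge(2-o(1))\log(m-s)$.

**Remark (orthonormal columns).** Let $G=I$ and $\Lambda=1$. Then $\sigma Z=\max_i|\Phi_i^T\nu|$, $R_i=1$ on $S$, and $R_i=0$ on $N$. Under the hypotheses of Yuan et al., $\sigma Z<\xi$ with probability at least $1-2me^{-\xi^2/2\sigma^2}\ge1-e^{-\xi^2/4\sigma^2}$. On this event $\sigma D>\xi+\sigma$. By Theorem 4, thresholding at $\xi$ recovers $S$ and the errors of the limit are at most $\xi+\sigma^2/(\xi+\sigma)$. This contains their theorem.

**Remark (ill-conditioned dictionaries).** In the following two families, $t\gtrsim\sqrt{\log m}$ suffices for $\Lambda=1$, uniformly in the condition number.

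- Suppose that the columns form mutually orthogonal blocks of bounded size $p$, with arbitrary collinearity inside each block. Applying (8) blockwise gives $R\le p$, and $Z\le\sqrt p+\sqrt{2\log(m/\varepsilon)}$ with probability at least $1-\varepsilon$.
- Suppose that $G=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$, with $0\le\rho<1$ and $m\ge2$ (compare Berk et al., 2013). On $T$ we have $K_T=(I-a\mathbf 1\mathbf 1^T)/(1-\rho)$, where $a=\rho/(1-\rho+\rho|T|)\le1/|T|$. So $\kappa_i^2\ge1/(2-2\rho)$ and $R\le4$. Representing $\Phi_i^T\nu/\sigma$ as $\sqrt{1-\rho}\,g_i+\sqrt\rho\,g_0$, with independent standard normal $g_i$, gives $Z\le3\sqrt2\max_{0\le i\le m}|g_i|$.

### 3.4 Overcomplete Dictionaries

Now let $\Phi$ have any rank. The *noiseless iteration* starts from $\bar\gamma^{(0)}=\gamma^{(0)}$ and sets
$$\bar w_i^{(k)}=\big(\Phi_i^T(\Phi\bar\Gamma^{(k)}\Phi^T)^+\Phi_i\big)^{1/2},\quad\bar\theta^{(k+1)}=\arg\min_{\Phi\theta=\Phi\theta^\circ}\sum_i\bar w_i^{(k)}|\theta_i|,\quad\bar\gamma_i^{(k+1)}=\frac{|\bar\theta_i^{(k+1)}|}{\bar w_i^{(k)}}.$$
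We say that it *reaches $\theta^\circ$ at step $k_0$* if $\bar\theta^{(k_0)}=\theta^\circ$ and, for each $k<k_0$, the minimizer is unique and $\Phi\bar\Gamma^{(k)}\Phi^T$ has the rank of $\Phi$.

**Theorem 6.** *Suppose that no column of $\Phi_N$ lies in the span of $\Phi_S$, and that the noiseless iteration reaches $\theta^\circ$ at step $k_0$. For each $\alpha_0\in(0,1)$ there are $C,\varepsilon_0>0$ such that, whenever $\lambda\le\varepsilon_0$ and $\|\nu\|\le\varepsilon_0$,*
$$\|\theta^{(k)}-\theta^\circ\|\le C(\|\nu\|+\lambda)\qquad\text{for all }k>k_0 .$$
*If also $\alpha\le\alpha_0$, then $\operatorname{supp}\theta^{(k)}=S$ for all large $k$.*

*Proof.* We first show by induction that $\gamma^{(k)}\to\bar\gamma^{(k)}$ for $k\le k_0$ as $(\lambda,\nu)\to0$. Suppose this holds for some $k<k_0$. The rank condition gives $w^{(k)}\to\bar w^{(k)}>0$. Compare $\theta^{(k+1)}$ in (3) with the least-squares solution $\theta'=\bar\theta^{(k+1)}+\Phi^+\nu$:
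$$\|\Phi(\theta^{(k+1)}-\theta')\|^2+2\lambda\sum_iw_i^{(k)}|\theta_i^{(k+1)}|\le2\lambda\sum_iw_i^{(k)}|\theta_i'| .$$
So $\theta^{(k+1)}$ stays bounded, and each of its limit points solves the noiseless program. Uniqueness completes the induction.

Fix $0<a\le\theta_{\min}^2/4$ with $a<\min_{l\in S}\bar\gamma_l^{(k_0)}$, and put $\beta=(1-\alpha_0)/2$. Consider the closed set
$$\mathcal R=\{\gamma\ge0:\ \gamma_l\ge a\text{ on }S,\ \gamma_j\le\eta\text{ on }N\}.$$
On $\mathcal R$, (6) gives $w_l\le a^{-1/2}$ for $l\in S$, and $w_j\ge\|\Psi_j\|(\lambda+\eta\|\Phi\|_{\rm op}^2)^{-1/2}$ for $j\in N$. Here $\Psi_j\ne0$ by assumption.

In a step from $\mathcal R$, the vector $u=(\Phi_S^+)^Tq$ is thus bounded independently of $\eta$, $\lambda$ and $\nu$. It satisfies $\Phi_S^Tu=q_S$ and $\Pi u=0$. Fix $\eta$ so small that, for small $\lambda$, we have $w_j\ge1$ and $|\Phi_j^Tu|\le\beta w_j$ on $N$.

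For small $\varepsilon_0$ we have $\gamma^{(k_0)}\in\mathcal R$. If $\gamma^{(k)}\in\mathcal R$, Lemma 3(i) gives $\|\theta^{(k+1)}-\theta^\circ\|\le C(\|\nu\|+\lambda)$, because there are finitely many sets $T$. For small $\varepsilon_0$ this is at most $\min(\eta,\theta_{\min}/2)$. Then $\gamma_j^{(k+1)}\le\eta$ on $N$ and $\gamma_l^{(k+1)}\ge\sqrt a\,\theta_{\min}/2\ge a$ on $S$. So the sequence stays in $\mathcal R$. If $\alpha\le\alpha_0$, Lemma 3(ii) applies at its limit points. ∎

With $\lambda=\sigma^2\to0$, Theorem 6 gives selection consistency in the sense of Yuan et al. for every fixed threshold $\xi\in(0,\theta_{\min})$.

For standard Gaussian $\Phi$ with $Cs\log(em/s)\le n<m$ and the default start, the hypotheses hold with $k_0=1$ and probability $1-O(e^{-cn})$. Indeed, with that probability every nonzero kernel vector satisfies $\|h_S\|_1<\frac12\|h_N\|_1$ (Foucart and Rauhut, 2013, Chapter 9). Also, the $\mathrm{Beta}(n/2,(m-n)/2)$ variables $(\bar w_i^{(0)})^2$ all lie in $[n/2m,\,2n/m]$. The weights then differ by a factor of at most 2, so $\theta^\circ$ is the unique minimizer.

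A restricted eigenvalue condition and a small start give a finite-sample result. The cone argument below follows the analysis of multi-stage relaxation by Zhang (2010). The additional work is to control the non-separable weights.

**Theorem 7.** *Let $\|\Phi_i\|\le1$ for all $i$, and suppose that for some $\rho\in(0,1]$ and $p>0$,*
$$\|\Phi h\|\ge\rho\|h\|-\|h\|_1/\sqrt p\qquad\text{for all }h .\tag{10}$$
*Put $\hat\theta=\Phi_S^+y$ and $\hat\theta_{\min}=\min_{l\in S}|\hat\theta_l|$. There is a constant $C=C(\rho)$ with the following property. If $p\ge Cs$, $\alpha\le1/C$, $\sum_{j\in N}\gamma_j^{(0)}\le\lambda s$ and $\hat\theta_{\min}\ge C\sqrt\lambda$, then every limit point satisfies*
$$\|\theta^*-\hat\theta\|\le C\lambda\sqrt s/\hat\theta_{\min}.$$
*If moreover $\hat\theta_{\min}\ge C\sqrt{\lambda s}$, then $\operatorname{supp}\theta^{(k)}=S$ for all large $k$.*

*Proof.* Rescale so that $\lambda=1$, and put $C_0=160/\rho^4$. Consider one step from a point $\gamma$ with $g:=\sum_{j\in N}\gamma_j\le16C_0^2s$.

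*Weights.* For $j\in N$, let $x$ attain the minimum in (5), and let $h$ be the $j$th unit vector minus $x$. Then $\|\Phi h\|\le w_j$, $|x_j|\le\sqrt{\gamma_j}\,w_j$ and $\|x_N\|_1\le\sqrt g\,w_j$. Hence $\|h\|_1\le\sqrt{s+1}\,\|h\|+\sqrt g\,w_j$. For large $C$, (10) gives $\|h\|\le4w_j/\rho$. Since $h_j+x_j=1$,
$$1/w_j\le4/\rho+\sqrt{\gamma_j}.\tag{11}$$

*One step.* Let $\theta$ be the next iterate. Put $\delta=\theta-\hat\theta$, $W=\sum_{j\in N}w_j|\delta_j|$ and $Q=\|w_S\|+\alpha\sqrt g$. We take $\alpha\le1/(4C_0)$, so $Q\le2\sqrt s$. Since $y-\Phi\theta=\Pi\nu-\Phi\delta$, multiplying $q$ by $\delta^T$ and using (4) gives
$$\|\Phi\delta\|^2+W\le\alpha\|\delta_N\|_1+\|w_S\|\,\|\delta\| .$$
At most $g$ indices in $N$ have $\gamma_j>1$, so (11) gives $\|\delta_N\|_1\le5W/\rho+\sqrt g\,\|\delta\|$. It follows that
$$\|\Phi\delta\|^2+W/2\le Q\|\delta\|,\qquad\|\delta_N\|_1\le(10Q/\rho+\sqrt g)\|\delta\| .$$
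For large $C$, (10) now yields $\|\Phi\delta\|\ge\rho\|\delta\|/2$, so $\|\delta\|\le4Q/\rho^2$. By (11), the next value of $g$ satisfies
$$g'\le4\|\delta_N\|_1/\rho+\sqrt g\,\|\delta\|\le C_0Q(Q+\sqrt g)\le16C_0^2s .$$
So the bound on $g$ holds at all iterates and limit points.

*Limit points.* A limit point is stationary, so the preceding step applies with $\theta=\theta^*$ and $g'=g$. Then $\sqrt g\le2C_0Q$, and hence $Q\le2\|w_S\|$. Thus $\|\delta\|\le8\|w_S\|/\rho^2$ and $\sqrt g\le4C_0\|w_S\|$.

By (6), $w_l\le1$ and $w_l|\theta_l^*|=\gamma_lw_l^2\le1$. So $\hat\theta_{\min}\|w_S\|\le\sqrt s+\|\delta\|$. If $\hat\theta_{\min}\ge16/\rho^2$, this gives $\|w_S\|\le2\sqrt s/\hat\theta_{\min}$, and the first claim follows.

If $\hat\theta_{\min}\ge C\sqrt s$ with $C$ large, then $\|\delta\|<\hat\theta_{\min}$ and $g\le1$, so $w_j\ge\rho/5$ on $N$. The vector $u=(\Phi_S^+)^Tq$ has $\Pi u=0$ and $\|u\|\le2\|w_S\|/\rho\le\rho/10$. Lemma 3(ii) applies with $\beta=1/2$. ∎

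For suitably scaled Gaussian designs with well-conditioned covariance, (10) holds with high probability for some $p\asymp n/\log m$ (Raskutti et al., 2010). Take $\lambda$ to be a large multiple of $\sigma^2\log m$, so that (2) controls $\alpha$. Each $\hat\theta_l$ has standard deviation at most $2\sigma/\rho$. Thresholding therefore recovers $S$ when $\theta_{\min}\gtrsim s^{1/4}\sigma\sqrt{\log m}$, and no threshold is needed when $\theta_{\min}\gtrsim\sigma\sqrt{s\log m}$.

## 4. Examples and Lower Bounds

In this section $\lambda=\sigma=1$. A *group* of size $r\ge2$ with centre $v$ consists of the columns $v+Mf_1,\dots,v+Mf_r$. The $f_i$ have Gram matrix $I-\mathbf 1\mathbf 1^T/r$, so they sum to zero. They are orthogonal to $v$ and to all columns outside the group.

Let $\theta$ satisfy (4) and put $e=y-\Phi\theta$. Since $e^T\Phi\theta\ge0$, both $\|e\|$ and $\|\Phi\theta\|$ are at most $\|y\|$. Let $x$ be the sum of the group's coefficients and $\bar w$ the mean of its weights. Call the group *on* if its coefficients are all positive or all negative, and *off* otherwise. Then
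$$|\theta_i-x/r|\le\|y\|/M,\tag{12}$$
$$|v^Te|\le\bar w,\quad\text{and }v^Te=\bar w\operatorname{sign}x\text{ if the group is on},\tag{13}$$
$$w_i(\gamma)^2\ge\frac{1-1/r}{M^{-2}+\max_l\gamma_l},\tag{14}$$
where $i$ and $l$ range over the group. For (12), project $\Phi\theta$ onto the span of the $f_i$. For (13), average (4) over the group. For (14), take $a$ proportional to $f_i$ in (5).

**Proposition 8.** *Let $\Phi$ be one group of size $s\ge2$ with $\|v\|=1$, and let $\theta_i^\circ=\tau/s>0$ for all $i$. Fix $\nu$ and let $M\to\infty$. Then $t\to\tau$, $Z\to|v^T\nu|$ and $R\to s$. Moreover:*

*(a) If $|\tau+v^T\nu|<2\sqrt{s-1}$, the estimates at all stationary points tend to $0$.*

*(b) For every $\tau$, the estimates at global minimizers of $\mathcal L$ tend to $0$.*

*Proof.* Here $y=\tau v+\nu$ and $G^{-1}=\mathbf 1\mathbf 1^T/s^2+M^{-2}(I-\mathbf 1\mathbf 1^T/s)$, which gives the three limits.

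(a) Suppose not. By (12), $|x|$ stays away from $0$ along a sequence of stationary points, and the group is eventually on. Then (13) gives $|v^Ty|=|x|+\bar w$. Let $w_-\le\|y\|$ be the smallest weight. Inserting $\gamma_l\le|\theta_l|/w_-$ in (14) gives $w_-\max_l|\theta_l|\ge1-1/s-o(1)$. By (12), $\bar w|x|\ge s-1-o(1)$. Hence $|v^Ty|\ge2\sqrt{s-1}$, a contradiction.

(b) We have $\log(1+\gamma_i\|\Phi_i\|^2)\le\mathcal L(\gamma)\le\mathcal L(0)=\|y\|^2$, and $\|\Phi_i\|\to\infty$. So $\theta_i^2=\gamma_i^2w_i^2\le\gamma_i\to0$. ∎

For large $M$ and the default start, Theorem 4 keeps all coefficients away from zero when $\tau>2\sqrt s+|v^T\nu|$. So (a) shows that the constant 2 in $t\ge Z+2b$ is sharp. Part (b) shows that the algorithm can succeed where exact minimization of its cost fails. Since a global minimizer is a fixed point, it also shows that some condition on the start is needed.

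The order $\sqrt m$ is also necessary, even for a single true term.

**Theorem 9.** *Let $\lambda=\sigma=1$ and $\Gamma^{(0)}=I$. For every $\varepsilon>0$ and all large $m$, there are a dictionary of full column rank with $m$ columns, a vector $\theta^\circ$ with $S=\{l\}$ and $t=10^{-4}\sqrt m$, and an index $i\in N$ with the following properties. Assumption 1 holds, and with probability at least $1-\varepsilon$,*
$$|\theta_i^{(k)}|/\kappa_i>|\theta_l^{(k)}|/\kappa_l$$
*for all $k\ge2$ and in the limit. On this event no threshold on the standardized coefficients recovers $S$.*

*Proof.* See the Appendix. ∎

## 5. Conclusion and Discussion

The concave-convex SBL algorithm is selection consistent without orthogonality. With the true noise variance and under Assumption 1, its worst-case signal requirement over dictionaries of full column rank is of exact order $\sqrt m$ standard errors. A logarithmically larger working variance removes the need for a threshold, and both forms of consistency extend to overcomplete dictionaries.

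These results describe SBL and do not show that it outperforms other estimators. In particular, Theorem 9 shows that it can need a stronger signal than thresholded least squares. We do not know whether the order $\sqrt m$ can be reduced when $\lambda=\sigma^2$ and the condition number is bounded.

## Appendix. Proof of Theorem 9

In the construction, one noise coordinate breaks a near-tie in many blocks at the first step. The reweighting preserves these choices, and their biases add up in a single coefficient.

Multiplying $\Phi_i$ by $a>0$ while dividing $\gamma_i^{(0)}$ by $a^2$ changes neither the standardized iterates nor Assumption 1. We may therefore use any positive start.

**Construction.** Let $J=\lfloor(m-2)/64\rfloor$ be so large that $\zeta=2/\sqrt J\le0.01$. Take orthonormal vectors $d_0,\dots,d_J,h_0,\dots,h_J$. The dictionary contains the column $d_0$, whose coefficient we call $\theta_0$. For $1\le j\le J$ it also contains

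- a group $B_j$ of size 62 with centre $v_j=d_j+d_0/\sqrt J$;
- a group $A_j$ of size 2 with centre $v_j'=v_j+h_0/M+h_j/M^2$.

The vectors $f_i$ of all groups are orthogonal to all $d_j$ and $h_j$. The remaining columns are orthonormal and orthogonal to everything above. One of them is the true column $l$. We start with $\gamma_i^{(0)}=1-1/r-M^{-2}$ in a group of size $r$, and with $\gamma_i^{(0)}=1$ elsewhere.

In a linear dependency among the columns, the $f_i$ force the coefficients to be constant on each group. Then $h_j$, $d_j$ and $d_0$ in turn force them to vanish. So the column rank is full. The vector $d_0-J^{-1/2}\sum_{j\ge1}d_j$ has inner product 1 with $d_0$ and is orthogonal to all other columns, so $\kappa_0\le\sqrt2$.

The additional orthonormal columns decouple from the rest of the iteration. Thus $R=\kappa_l=1$, Assumption 1 holds, and $|\theta_l^{(k)}|\le t+|\Phi_l^T\nu|$. We discard these columns, after which $y$ is pure noise.

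The iterates are odd functions of $y$, so we may condition on $h_0^Ty>0$. The variables $y_j=d_j^Ty$ remain independent and standard normal. Fix $J$ and $y$ and let $M\to\infty$. All error terms below are uniform in $k$.

Let $x_j$ be the sum of the coefficients in $A_j\cup B_j$. By (4) and (6), $|d_0^Te|\le1$. So for $v\in\{v_j,v_j'\}$,
$$|v^Te-(y_j-x_j)|\le\zeta/2+O(1/M).\tag{15}$$

**Step 1: groups stay off.** Suppose that a group is off at a step in which its weights are at least 1. By (12), its coefficients, and hence its new $\gamma_i$, are $O(1/M)$. By (14), its next weights exceed $1+2\|y\|$. By (13), it is off again. It therefore stays off forever, with coefficients $O(1/M)$.

**Step 2: the first iterate.** The start is constant on each group, and it was chosen so that a group with centre $v$ has $(w_i^{(0)})^2=1+v^T\Sigma_0^{-1}v$. Since $\Sigma_0\succeq I+60v_jv_j^T$, we have $v_j^T\Sigma_0^{-1}v_j\le1/60$.

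Put $h=h_0+h_j/M$. Then $h^Tv_j=0$ and $(\Sigma_0-I)h=O(1/M)$, so $h^T\Sigma_0^{-1}v_j=O(1/M)$. The initial weights $w_A$ and $w_B$ of $A_j$ and $B_j$ therefore differ by $O(M^{-2})$, and both lie in $[1,1.01]$.

Comparing with $\theta=0$ in (3) shows that the group coefficients of $\theta^{(1)}$ are bounded. Hence
$$(v_j'-v_j)^Te=h_0^Ty/M+O(M^{-2})>|w_A-w_B| .$$
By (13), $B_j$ cannot be on with positive sign, and $A_j$ cannot be on with negative sign. They cannot both be on, since the left side would then be at least 2.

By (13) and (15), if $A_j$ is on then $y_j>0$. If $B_j$ is on, then $y_j<0$ and its coefficient sum has magnitude at most $|y_j|-1+\zeta$. By Step 1, $B_j$ is off forever if $y_j\ge0$, and $A_j$ is off forever if $y_j<0$.

**Step 3: bounds on $x_j$ for $k\ge2$.** If $x_j<-\zeta$, then one of the two groups is on with negative sign, and (13) and (15) give $x_j\ge y_j-\zeta$. So in all cases
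$$x_j\ge\min(y_j,0)-\zeta .$$
We improve this in two ranges.

Let $-4\le y_j<0$, and suppose that $B_j$ is on at the first step. Then $\gamma_i^{(1)}\le3.01/62+O(1/M)$ on $B_j$, so by (14) its next weights exceed $4.4$. By (13) and (15), being on at the second step would require $|y_j|\ge4.4-\zeta$, which is false. Whether or not $B_j$ was on at first, it is thus off from the second step onward. Hence $x_j\ge-\zeta$.

Let $y_j\ge3$, and suppose that both weights of $A_j$ are at most $1.01$, as they are initially. Then (13) and (15) give $x_j\ge1.98$. By (12), both coefficients of $A_j$ are at least $0.98$, so both new $\gamma_i$ are at least $0.97$. In the minimum in (5), use the coefficient $5/6$ on column $i$ of $A_j$ and $-1/6$ on the other column. This gives
$$w_i^2\le\frac{\|v_j'\|^2}{9}+\frac{26}{36\cdot0.97}<1 .$$
By induction, $x_j\ge1.98$ at every step.

In summary, $x_j\ge F(y_j)-\zeta$ for all $k\ge2$, where
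$$F(z)=1.9\cdot\mathbf 1\{z\ge3\}+z\,\mathbf 1\{z<-4\}.$$

**Step 4: the biases add up.** For a standard normal $z$, we have $\mathbb EF(z)>1.9\cdot0.00134-0.00014>0.0024$. Since $d_0^Te=y_0-\theta_0-J^{-1/2}\sum_{j\ge1}x_j$,
$$|\theta_0^{(k)}|\ge J^{-1/2}\sum_{j\ge1}F(y_j)-|y_0|-3\qquad(k\ge2).$$
By the law of large numbers, the right side exceeds $0.002\sqrt J$ with probability tending to 1. For large $m$ this gives $|\theta_0^{(k)}|/\kappa_0\ge1.7\cdot10^{-4}\sqrt m$. Also $\sup_k|\theta_l^{(k)}|\le1.1\cdot10^{-4}\sqrt m$ with probability tending to 1.

For fixed $J$, the required size of $M$ depends only on upper bounds for $\|y\|$ and $1/|h_0^Ty|$. A single deterministic $M$ therefore works outside an event of probability $\varepsilon/2$. ∎
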